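# Rank Preservation in Robust Generalized Scalar-on-Tensor Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Images and profiles are often related to a scalar response through a generalized linear model whose coefficient tensor has low CP rank. Robust scalar-on-tensor regression keeps this rank constraint but replaces the likelihood with an Lq-likelihood, which may estimate a different tensor. This paper determines when that tensor still has low rank. We consider outlier-free data from a one-parameter exponential family with bounded densities, canonical link and known dispersion. Apart from a degenerate case in which maximizers fail to exist, there are two possibilities for each robustness parameter $\alpha$. Either the target is a fixed positive multiple of the true tensor on every identifiable finite design, or a suitable design and intercept turn it into any prescribed tensor not parallel to the true one. An integer-valued family is of the first kind exactly when $\alpha<1$ and its base density is log-affine on its support. The Poisson family is of the second kind for every $\alpha$. Among steep continuous families supported on an interval, only the Gaussian, gamma and truncated exponential families are of the first kind for infinitely many $\alpha$ in a bounded range. A single value does not force this list: for every non-integer $\alpha>1$, we construct a further rank-preserving family.

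**Keywords:** Scalar-on-tensor regression, Lq-likelihood, CP rank, Exponential family, Fisher consistency.

## 1 Introduction

High-dimensional measurements, such as thermal images and multichannel profiles, are routinely used to predict a failure time or a count of defects. Zhou et al. (2013) made such prediction practical by constraining the CP rank of the coefficient tensor in a generalized linear model. To protect this model against outliers, Konyar et al. proposed robust scalar-on-tensor (RSoT) regression, which maximizes an Lq-likelihood under the same constraint. They prove consistency for Gaussian responses, report good simulation results for Poisson responses, and leave the non-Gaussian theory open.

RSoT combines two devices that were designed separately. The rank constraint expresses a belief about the true tensor, whereas the Lq-likelihood estimates a distorted version of the truth. It is therefore natural to ask whether the distorted tensor still has low rank. If it does not, the constraint is being imposed on the wrong object.

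In the literature on Lq-likelihood, the distortion is understood for models that are closed under taking powers of the density. Ferrari and Yang (2010) show that the natural parameter $\theta_0$ becomes $\theta_0/q$ when the base density is absorbed into the dominating measure. Ferrari and La Vecchia (2012) remove the distortion by reparametrization, and Osorio et al. (2024) develop the method for vector generalized linear models. In RSoT, however, the base density is raised to a power together with the rest of the density, and the family is generally not closed under this operation. Other robust methods add a correction term to the criterion (Basu et al., 1998; Ghosh and Basu, 2016). For the different class of deviance-based losses, Kobayashi and Watanabe (2020, 2024) show that Gaussian, gamma and inverse Gaussian models need no correction. To our knowledge, the families for which the Lq-likelihood preserves the rank, or even the direction, of a regression coefficient have not been determined.

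In the theory of exponential families, short lists containing the Gaussian and gamma laws arise from exact saddlepoint formulas (Blæsild and Jensen, 1985) and from properties of quantiles (Piccioni et al., 2020). Our question leads to a different condition: a pointwise power of the density must be a rescaled convolution power. Benoist (2024) studied an equation of this form, with both powers equal to two, for complex functions on finite abelian groups.

This paper shows that rank preservation is equivalent to that condition and that its failure can move the target to an arbitrary tensor. We solve the condition for all integer-valued families. For continuous families, we solve it when either the robustness parameter or the dispersion takes infinitely many values, under assumptions stated below, and we construct additional solutions when both are fixed. One consequence is that the Gaussian consistency theorem for RSoT does not extend to Poisson responses, even up to a scale factor.

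The remaining sections proceed as follows. Section 2 sets the notation, and Section 3 reviews RSoT. Section 4 contains the dichotomy and the classifications. Section 5 transfers them to the estimator, and Section 6 examines the Poisson model. Sections 7 and 8 give a discussion and conclusions. All theorems and propositions are proved in the Supplementary Materials at the end.

## 2 Tensor Notation and Exponential Families

Calligraphic letters denote tensors in $\mathbb R^{I_1\times\cdots\times I_m}$, where $m\ge2$ and every $I_j\ge2$. This space has dimension $P=\prod_jI_j$ and entrywise inner product $\langle\cdot,\cdot\rangle$. The CP rank of a tensor is the least number of outer products $\boldsymbol u_1\circ\cdots\circ\boldsymbol u_m$ that sum to it.

Let $\nu$ be counting measure on $\mathbb Z$, giving a *count family*, or Lebesgue measure on $\mathbb R$, giving a *continuous family*. For a base density $d\ge0$ that is not concentrated at one point, write

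$$
f_\theta(y)=d(y)e^{\theta y-b(\theta)},\qquad b(\theta)=\log\int d(y)e^{\theta y}\,\nu(\mathrm dy). \tag{1}
$$

The parameter space $\Theta$ is the interior of the set on which $b$ is finite, and is assumed nonempty. Any dispersion parameter is fixed and absorbed into $d$ and $\theta$. **Throughout, every $f_\theta$ is assumed bounded**, which is automatic for count families.

A continuous family is *steep* if $b'(\Theta)$ is the interior of the convex hull of its support. A family is *flat* if $d(y)=e^{\beta_0+\beta y}$ on its support. The Bernoulli, geometric, exponential and truncated exponential families are flat. The term *gamma family* includes translations and reflections.

For $p>0$, we also define

$$
b_p(t)=\log\int d(y)^pe^{ty}\,\nu(\mathrm dy). \tag{2}
$$

## 3 Review of Robust Generalized Scalar-on-Tensor Regression

Suppose that $(y_i,\mathcal X_i)$, $i=1,\dots,N$, are independent copies of $(y,\mathcal X)$, where $y$ given $\mathcal X$ has density $f_{\mu_0+\langle\mathcal X,\mathcal B_0\rangle}$. For $\alpha=1-q>0$, the RSoT estimator solves

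$$
\min_{\mu,\mathcal B}\ \sum_{i=1}^N\frac{1-f_{\mu+\langle\mathcal X_i,\mathcal B\rangle}(y_i)^\alpha}{\alpha}
\qquad s.t.\quad \operatorname{rank}(\mathcal B)\le R. \tag{3}
$$

A *design* is a distribution of $\mathcal X$ on finitely many tensors whose affine hull is the whole space. This condition makes the model identifiable. A pair $(\mu,\mathcal B)$ is *admissible* if $\mu+\langle\mathcal X,\mathcal B\rangle\in\Theta$ at every design point. A *target* is a maximizer over all admissible pairs, with no rank constraint, of

$$
Q(\mu,\mathcal B)=E\big[f_{\mu+\langle\mathcal X,\mathcal B\rangle}(y)^\alpha\big]. \tag{4}
$$

With $p=1+\alpha$, a design point with true natural parameter $\theta_0$ and fitted natural parameter $\theta$ contributes

$$
M(\theta,\theta_0)=\int f_\theta^\alpha f_{\theta_0}\,\mathrm d\nu=\exp\{b_p(\alpha\theta+\theta_0)-\alpha b(\theta)-b(\theta_0)\}. \tag{5}
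$$

## 4 Rank Preservation under Lq-likelihood

We call a family *rank-preserving at $\alpha$* if, for every design and every admissible $(\mu_0,\mathcal B_0)$, some target has CP rank at most that of $\mathcal B_0$. This requirement is weaker than consistency, since it permits any bias that does not increase the rank.

### 4.1 A Dichotomy for the Target

Let $J$ be the set of $\theta_0\in\Theta$ for which $M(\cdot,\theta_0)$ attains its supremum on $\Theta$.

**Theorem 1.** *Fix $\alpha>0$ and put $p=1+\alpha$. The set $J$ is an interval, and exactly one of the following holds.*

*(i) There are constants $\lambda>\alpha$, $c$ and $c_0$ such that*

$$
b_p(\lambda\theta+c)=\lambda b(\theta)+c_0\qquad(\theta\in\Theta). \tag{6}
$$

*In this case $J=\Theta$. For every design and every admissible truth, the unique target is $\big((\mu_0-c)/s,\ \mathcal B_0/s\big)$, where $s=\lambda-\alpha$.*

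*(ii) The set $J$ has nonempty interior. For every two linearly independent tensors $\mathcal B_0$ and $\mathcal C$, there are an intercept $\mu_0$ and a design with $P+1$ points for which the target is unique and its tensor is $\mathcal C$.*

*(iii) The set $J$ has at most one point.*

*The family is rank-preserving at $\alpha$ if and only if (i) holds.*

Thus there is no intermediate situation in which targets exist and the rank is inflated by only a limited amount. In case (ii), a rank-one truth can have a target of the largest possible CP rank.

For integer $\lambda$, equation (6) says that $d^p$, after tilting and normalization, is the density of the average of $\lambda$ independent responses. Table 1 lists three solutions, each obtained by evaluating (2).

**Table 1:** Solutions of (6) and the corresponding targets.

| Family | $d(y)$ | $\lambda$ | Target tensor | Range |
|---|---|---|---|---|
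| Gaussian | $e^{-y^2/2\sigma^2}$ | $1+\alpha$ | $\mathcal B_0$ | all $\alpha$ |
| Gamma, shape $k\ge1$ | $y^{k-1}$, $y>0$ | $1+\alpha-\alpha/k$ | $k\mathcal B_0/(k-\alpha)$ | $\alpha<k$ |
| Flat | $e^{\beta_0+\beta y}$ | $1$ | $\mathcal B_0/(1-\alpha)$ | $\alpha<1$ |

The last row is the surrogate parameter of Ferrari and Yang (2010). We next ask whether the table is complete.

### 4.2 Count Responses

**Theorem 2.** *A count family is rank-preserving at $\alpha$ if and only if it is flat and $\alpha<1$. The Poisson family is in case (ii) of Theorem 1 for every $\alpha>0$.*

In particular, the binomial family with two or more trials is never rank-preserving. Neither is the negative binomial family with size different from one.

### 4.3 Continuous Responses

In practice $\alpha$ is chosen by cross-validation, so rank preservation is needed over a range of values.

**Theorem 3.** *Consider a steep continuous family whose base density is positive on an interval and zero outside it. It is rank-preserving at infinitely many $\alpha$ in some bounded interval if and only if it is Gaussian, gamma or flat.*

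Every other such family, including the inverse Gaussian, therefore fails at all but finitely many points of the tuning sequence $\alpha=4/2^{j/2}$, $j\ge2$, whose initial terms are used by Konyar et al.

Alternatively, one may fix $\alpha$ and vary the dispersion. Up to a rescaling of the response, dividing the dispersion by $n$ replaces $f_\theta$ by its convolution power $f_\theta^{*n}$. The next result needs neither steepness nor a condition on the support.

**Theorem 4.** *Fix $\alpha>0$ and a continuous family. The family $\{f_\theta^{*n}\}$ is rank-preserving at $\alpha$ for infinitely many $n$ if and only if the original family is Gaussian or gamma.*

These classifications fail when both $\alpha$ and the dispersion are fixed.

**Theorem 5.** *For every non-integer $\alpha>1$, there is a bounded positive base density on $(0,1)$ whose family is not flat and is rank-preserving at $\alpha$. Its target tensor is $\mathcal B_0/(\lceil\alpha\rceil-\alpha)$.*

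## 5 Asymptotic Analysis

We keep the design and the tensor dimensions fixed and let $N\to\infty$. Since the minimum in (3) need not be attained, we state the result for any feasible estimator that fits at least as well as the target. This includes every global solution.

**Theorem 6.** *Suppose that the target $(\mu^*,\mathcal B^*)$ is unique and that $\operatorname{rank}(\mathcal B^*)\le R$. Let $(\hat\mu,\hat{\mathcal B})$ be admissible and feasible for (3), with objective value no larger than that of the target. If the estimates lie in a fixed compact set of admissible pairs, then $(\hat\mu,\hat{\mathcal B})\to(\mu^*,\mathcal B^*)$ almost surely. For count families and the designs constructed in Theorem 1(ii), compactness is unnecessary.*

In case (i), this gives consistency of $s\hat{\mathcal B}$. Consistency without rescaling is more restrictive. In an important subclass it characterizes the Gaussian family even at one $\alpha$ and one dispersion.

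**Proposition 1.** *Consider a continuous family with log-concave $d$. Suppose that $\alpha$ is irrational or that every $f_\theta$ is infinitely divisible. If the target equals the truth for every design and every admissible truth, then the family is Gaussian.*

## 6 Illustration Using the Poisson Model

Let $\mathcal B_0$ and $\mathcal C$ be rank-one tensors with disjoint supports, and fix any $\alpha>0$. By Theorems 1, 2 and 6, there are a design and an intercept for which global solutions of Poisson RSoT with $R=1$ converge to $\mathcal C$. The model is correct, the rank is correct, and there are no outliers. Nevertheless, the limit uses only entries that have no effect on the response.

The distortion can be seen explicitly at $\alpha=1$. Writing $x=e^\theta$ and $x_0=e^{\theta_0}$, we have

$$
M(\theta,\theta_0)=e^{-x-x_0}\sum_{j\ge0}\frac{(xx_0)^j}{(j!)^2}.
$$

The sum is less than $e^{xx_0}$. Hence, for $x_0\le1$, the supremum $e^{-x_0}$ is approached only as $x\downarrow0$. For $x_0>1$, the expression initially increases in $x$ and tends to zero at infinity, so its maximum is attained. A positive fitted rate thus exists exactly when the true rate exceeds one.

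The Poisson simulation of Konyar et al. uses Gaussian input tensors, and these conceal the change of direction.

**Proposition 2.** *Let the response be Poisson, let $\mathrm{vec}(\mathcal X)$ be nondegenerate Gaussian, and let $\mathcal B_0\ne0$. For every $\alpha>0$, the tensor of any maximizer of (4) is a multiple of $\mathcal B_0$.*

This is the projection phenomenon of Brillinger (1983) and Li and Duan (1989). Here the free intercept takes the place of convexity of the loss.

## 7 Discussion

The designs in Theorem 1(ii) are worst cases. They rule out a design-free guarantee, and they rule out repairing the estimator by rescaling its coefficients. They do not measure the bias for a typical collection of images. Proposition 2 suggests that simulation studies of this method should include non-Gaussian inputs. For count responses outside the flat class, a corrected criterion such as the density power divergence avoids the population bias.

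We have not classified all continuous solutions of (6) at a single $\alpha$ and a single dispersion. Theorem 5 shows that this class is larger than Table 1. We also do not know whether Proposition 1 remains true without its additional hypotheses. Noncanonical links and estimated dispersion are outside the scope of our results.

## 8 Conclusion

For the canonical models considered here, the Lq-likelihood preserves CP rank exactly when a power of the base density is a rescaled convolution power with exponent greater than $\alpha$. For counts, this requires a flat family and $\alpha<1$. For steep continuous families on an interval, requiring it over a range of $\alpha$ leaves the Gaussian, gamma and flat families. For Poisson responses, the design can move the limit of RSoT to any tensor of feasible rank that is not parallel to the truth.

## References

Basu, A., I. R. Harris, N. L. Hjort, and M. C. Jones (1998). Robust and efficient estimation by minimising a density power divergence. *Biometrika 85*(3), 549–559.

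Benoist, Y. (2024). Convolution and square in abelian groups I. *Experimental Mathematics 33*.

Bhattacharya, R. N. and R. Ranga Rao (1976). *Normal Approximation and Asymptotic Expansions*. Wiley.

Blæsild, P. and J. L. Jensen (1985). Saddlepoint formulas for reproductive exponential models. *Scandinavian Journal of Statistics 12*, 193–202.

Brillinger, D. R. (1983). A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*. Wadsworth.

Ferrari, D. and D. La Vecchia (2012). On robust estimation via pseudo-additive information. *Biometrika 99*(1), 238–244.

Ferrari, D. and Y. Yang (2010). Maximum Lq-likelihood estimation. *The Annals of Statistics 38*(2), 753–783.

Ghosh, A. and A. Basu (2016). Robust estimation in generalized linear models: the density power divergence approach. *TEST 25*, 269–290.

Kobayashi, M. and K. Watanabe (2020). Unbiased estimation equation under $f$-separable Bregman distortion measures. arXiv:2010.12286.

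Kobayashi, M. and K. Watanabe (2024). Unbiased estimating equation on inverse divergence and its conditions. arXiv:2404.16519.

Konyar, E., M. Reisi Gahrooei, and R. Zhang. Robust generalized scalar-on-tensor regression.

Li, K.-C. and N. Duan (1989). Regression analysis under link violation. *The Annals of Statistics 17*(3), 1009–1052.

Lovász, L. and S. Vempala (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms 30*(3), 307–358.

Osorio, F., M. Galea, and P. Gimenez (2024). A robust approach for generalized linear models based on maximum Lq-likelihood procedure. Preprint.

Piccioni, M., B. Kołodziejek, and G. Letac (2020). Location and scale behaviour of the quantiles of a natural exponential family. *ESAIM: Probability and Statistics 24*, 244–251.

Topkis, D. M. (1978). Minimizing a submodular function on a lattice. *Operations Research 26*(2), 305–321.

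van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Widder, D. V. (1941). *The Laplace Transform*. Princeton University Press.

Zhou, H., L. Li, and H. Zhu (2013). Tensor regression with applications in neuroimaging data analysis. *Journal of the American Statistical Association 108*(502), 540–552.

# Supplementary Materials

## S1 Preliminary Lemmas

Boundedness of $f_{\theta\pm\varepsilon}$ gives, for each $\theta\in\Theta$, constants $K,\varepsilon>0$ such that

$$
d(y)e^{\theta y}\le Ke^{-\varepsilon|y|}. \tag{7}
$$

Thus $b_p$ is finite on $p\Theta$ for every $p>0$. For $p\ge1$, Hölder's inequality shows that $p\Theta$ is exactly the interior of its domain.

The function $G(z)=\int d(y)e^{zy}\nu(\mathrm dy)$ is holomorphic on the strip $\Theta+i\mathbb R$. We use Landau's theorem: the Laplace transform of a nonnegative measure cannot be continued analytically across a finite endpoint of its interval of convergence (Widder, 1941, Chapter II).

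**Lemma 1.** *Let $p,\lambda>0$, and suppose that the identity in (6) holds on an open subinterval of $\Theta$. Then:*

*(a) It holds on $\Theta$, and $\lambda\Theta+c$ is the interior of the domain of $b_p$.*

*(b) If $\chi$ and $\chi_p$ are the characteristic functions of $f_\theta$ and of the density proportional to $d(y)^pe^{(\lambda\theta+c)y}$, then $|\chi_p(\lambda u)|=|\chi(u)|^\lambda$ for all real $u$.*

*(c) If $G$ has a zero of order $j$ in its strip, then $\lambda j$ is an integer.*

*Proof.* Both sides of (6) are real analytic, so they agree on the intersection of their open intervals of finiteness. If these intervals differed, one side would continue the other across a finite endpoint. This contradicts Landau's theorem and proves (a).

Put $F(z)=\int d(y)^pe^{(\lambda z+c)y}\nu(\mathrm dy)$. The identity $F'/F=\lambda G'/G$ extends from $\Theta$ to the strip. Hence $\log|F|-\lambda\log|G|$ is constant off the discrete set of zeros. By continuity, $|F|=e^{c_0}|G|^\lambda$ throughout the strip, which gives (b) and (c). ∎

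**Lemma 2.** *Suppose that $1/b''$ is a polynomial of degree at most two on $\Theta$. Then the family is Gaussian or gamma, or $\Theta$ has a finite endpoint $a$ near which $b''(\theta)\asymp|a-\theta|^{-1}$ and $b$ is bounded.*

*Proof.* By Landau's theorem, every finite endpoint of $\Theta$ is a zero of the polynomial. A simple zero gives the last alternative. A double zero gives $b''=k/(a-\theta)^2$, which determines a gamma family.

If $\Theta=\mathbb R$, the polynomial is constant or has two simple nonreal zeros. The second possibility is excluded because $G$ is entire and $b''=(G'/G)'$ has only double poles. The first gives a Gaussian family. ∎

## S2 Proof of Theorem 1

**Step 1: monotonicity.** We use the comparison argument of Topkis (1978). The function $g=\log M$ has mixed derivative $\alpha b_p''(\alpha\theta+\theta_0)>0$. Hence, if $t$ is a maximizer for $\theta_0$ and $t'$ is a maximizer for $\theta_0'>\theta_0$, then $t\le t'$. The stationarity equation

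$$
b_p'(\alpha t+\theta_0)=b'(t) \tag{8}
$$

determines $\theta_0$ from $t$, so in fact $t<t'$.

Let $\theta_0<\eta<\theta_0'$. For $u\le u_0<t$ in $\Theta$,

$$
g(t,\eta)-g(u,\eta)\ \ge\ \int_{u_0}^t\!\int_{\theta_0}^{\eta}\alpha b_p''(\alpha v+w)\,\mathrm dw\,\mathrm dv\ >0. \tag{9}
$$

A corresponding inequality holds to the right of $t'$. Thus $g(\cdot,\eta)$ attains its maximum in $[t,t']$, and $J$ is an interval.

The maximizer sets for different true parameters have disjoint convex hulls. Therefore, the maximizer is unique except at countably many points of $J$. Let $D$ be the set of interior points of $J$ with a unique maximizer, denoted $T(\eta)$. By (9) and continuity on compact intervals, this maximizer is *well separated*: the supremum outside any neighborhood of $T(\eta)$ is smaller than the maximum.

If (iii) fails, $D$ is dense in an interval and $T$ is strictly increasing. Its graph either lies on a line or contains three noncollinear points.

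**Step 2: the collinear case.** Write $T(\theta_0)=(\theta_0-c)/s$ with $s>0$, and put $\lambda=\alpha+s$. Equation (8) gives $b_p'(\lambda\theta+c)=b'(\theta)$ on a dense subset of an interval. Integration and Lemma 1 give (6).

Now assume (6) with $s=\lambda-\alpha>0$. Since $\lambda\Theta+c=p\Theta$, every finite endpoint $a$ of $\Theta$ satisfies $\lambda a+c=pa$, or equivalently $sa+c=a$. Hence $\theta^*=(\theta_0-c)/s$ lies in $\Theta$ for every $\theta_0\in\Theta$. By (5) and (6),

$$
g(\theta,\theta_0)=\lambda b\Big(\frac{\alpha\theta+s\theta^*}{\lambda}\Big)-\alpha b(\theta)+c_0-b(\theta_0)
\le s\,b(\theta^*)+c_0-b(\theta_0).
$$

Strict convexity gives equality only at $\theta=\theta^*$. The pair $((\mu_0-c)/s,\mathcal B_0/s)$ therefore maximizes every design point's contribution to $Q$. It is the only pair that does so, because the design has full affine hull. This proves (i).

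**Step 3: the noncollinear case.** Choose $\theta_0,\theta_1,\theta_2\in D$ such that the vectors

$$
\boldsymbol v_j=\big(\theta_j-\theta_0,\ T(\theta_j)-T(\theta_0)\big),\qquad j=1,2,
$$

are linearly independent. The linear map $\mathcal X\mapsto(\langle\mathcal X,\mathcal B_0\rangle,\langle\mathcal X,\mathcal C\rangle)$ is onto $\mathbb R^2$. Choose preimages $\mathcal X_1,\mathcal X_2$ of $\boldsymbol v_1,\boldsymbol v_2$ and a basis $\mathcal X_3,\dots,\mathcal X_P$ of its kernel. Give positive probabilities to these tensors and to $\mathcal X_0=0$. The $P+1$ points are affinely independent.

With $\mu_0=\theta_0$, the true natural parameters are $\theta_0,\theta_1,\theta_2,\theta_0,\dots,\theta_0$. The pair $(T(\theta_0),\mathcal C)$ fits exactly their images under $T$. It is therefore the unique target, which proves (ii).

The three cases are mutually exclusive, and (i) implies rank preservation. In case (ii), take $\mathcal B_0$ of rank one and $\mathcal C$ of larger rank. In case (iii), take $\mathcal B_0=0$, $\mu_0\notin J$ and $P+1$ affinely independent design points. The fitted natural parameters then vary freely, so no target exists. ∎

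## S3 Proof of Theorem 2

Suppose that (6) holds. The two laws in Lemma 1(b) have the same support. Let $\delta$ be the greatest common divisor of the differences of support points. Each characteristic function has modulus one exactly on $(2\pi/\delta)\mathbb Z$. Lemma 1(b) shows that multiplication by $\lambda$ maps this lattice onto itself, so $\lambda=1$ and $\alpha<1$.

Uniqueness of Laplace transforms now gives $d(y)^pe^{cy}=e^{c_0}d(y)$, so the family is flat. The converse is the last row of Table 1.

The Poisson family is not flat, so it remains to exclude (iii). With $x_0=e^{\theta_0}$, the limits of $M(\theta,\theta_0)$ as $\theta\to-\infty$ and $\theta\to\infty$ are $e^{-x_0}$ and $0$. By Stirling's formula, for some $K>0$ and all large $x_0$,

$$
M(\theta_0,\theta_0)\ge\max_yf_{\theta_0}(y)^p\ge Kx_0^{-p/2}>e^{-x_0}.
$$

Hence $J$ contains a half-line. ∎

## S4 Proof of Theorem 3

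Sufficiency follows from Table 1. For necessity, tilt $d$ so that $0\in\Theta$, and let $I$ be the interior of the support. Tilting, translation and reflection preserve the form of (6).

**Step 1: continuation to all $p>0$.** Let $\kappa_j(p)=b_p^{(j)}(0)$. By (7), these functions are real analytic on $(0,\infty)$. Since $\kappa_1(p)\in I=b'(\Theta)$, we may define the real analytic functions

$$
\theta_p=(b')^{-1}(\kappa_1(p)),\qquad \lambda_p=b''(\theta_p)/\kappa_2(p).
$$

Whenever the family is rank-preserving at $p-1$, differentiating (6) at $\theta=-c/\lambda$ gives $\theta_p=-c/\lambda$, $\lambda_p=\lambda$ and

$$
\kappa_j(p)=\lambda_p^{1-j}b^{(j)}(\theta_p)\qquad(j\ge1).
$$

These values of $p$ have an accumulation point in $[1,\infty)$, so the identities hold for every $p>0$. Summing Taylor series and applying Lemma 1, we obtain

$$
b_p(t)=\lambda_p\,b(\theta_p+t/\lambda_p)+\text{const} \tag{10}
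$$

on the interior of the domain of $b_p$. Also, $\lambda_1=1$.

**Step 2: $I$ is bounded.** The function $G$ is entire of exponential type. If it had no zeros, Hadamard's theorem would make $b$ affine, which is impossible. Let $j$ be the order of one zero. By Lemma 1(c), the continuous function $j\lambda_p$ is integer-valued. Thus $\lambda_p\equiv1$, and the family is flat as in Section S3.

**Step 3: $I$ is a half-line.** We may take $I=(0,\infty)$. The function $d$ is bounded and positive on $I$, so dominated convergence gives $b_p'(t)\to-1/t$ as $p\downarrow0$, for every $t<0$. By (10),

$$
\theta_p+t/\lambda_p\longrightarrow(b')^{-1}(-1/t).
$$

A pointwise limit of affine functions is affine. The right side therefore equals $a+kt$, with $k>0$. It follows that $b'(\theta)=k/(a-\theta)$, and the family is gamma.

**Step 4: $I=\mathbb R$.** For $\tau\in\Theta$, define

$$
\ell(\tau)=\log\|d(y)e^{\tau y}\|_\infty=\lim_{p\to\infty}p^{-1}b_p(p\tau),
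\qquad h_p(\tau)=\theta_p+p\tau/\lambda_p.
$$

For $p\ge1$, the map $h_p$ is an increasing affine bijection of $\Theta$. Convergence of convex functions gives

$$
b'(h_p(\tau))=b_p'(p\tau)\longrightarrow\ell'(\tau)
$$

for all but countably many $\tau$. Since $b':\Theta\to\mathbb R$ is a homeomorphism, $h_p$ converges to an affine map $h$, with $h(\tau)\in\Theta$ at these points.

The map $h$ is not constant. If $\Theta$ has a finite endpoint, every $h_p$ fixes it, so a constant $h$ would take a value outside $\Theta$. If $\Theta=\mathbb R$ and $h$ is constant, then $\ell$ is affine with some slope $y_0$. This gives $d(y)\le\exp\{\ell(0)+\tau(y_0-y)\}$ almost everywhere for all rational $\tau$, forcing $d=0$.

Thus $h$ is an increasing affine bijection of $\Theta$, $\ell'=b'\circ h$, and $\lambda_p\to\infty$. In particular, $\ell$ is analytic, $\ell''>0$ and $\ell'(\Theta)=\mathbb R$.

We next recover $d$ from $\ell$. A bounded density has a square-integrable characteristic function. When $\lambda_p\ge2$, Lemma 1(b) therefore shows that $d^p$ has an integrable Fourier transform. Hence we may take $d$ continuous.

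By (7), the supremum defining $\ell(\tau)$ is attained. Any point attaining it is a subgradient of $\ell$ at $\tau$, and so equals $\ell'(\tau)$. Every real number is such a point. Consequently, $\varphi=-\log d$ is the Legendre transform of $\ell$. It is analytic and strictly convex, with $\varphi'=(\ell')^{-1}$.

Laplace's method now applies to the density proportional to $\exp\{p(\tau y-\varphi(y))\}$, whose mode is $y_\tau=\ell'(\tau)$. Its mean is

$$
y_\tau-\frac{\varphi'''(y_\tau)}{2p\,\varphi''(y_\tau)^2}+o(p^{-1})
=\ell'(\tau)+\frac{\ell'''(\tau)}{2p\,\ell''(\tau)}+o(p^{-1}).
$$

By (10), the same mean equals $\ell'(h^{-1}(h_p(\tau)))$. Therefore,

$$
p\{h^{-1}(h_p(\tau))-\tau\}\longrightarrow\frac{\ell'''(\tau)}{2\ell''(\tau)^2}=-\frac12\Big(\frac1{\ell''}\Big)'(\tau).
$$

The left side is affine in $\tau$. Thus $1/\ell''$, and hence $1/b''$, is a polynomial of degree at most two.

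We apply Lemma 2. The gamma alternative is excluded by $I=\mathbb R$. In the last alternative, reflect so that $a$ is the upper endpoint. Since $\varphi'(\mathbb R)=\Theta$, we have $d(y)\ge d(0)e^{-ay}$ for $y\ge0$. Then $e^{b(\theta)}\ge d(0)/(a-\theta)$, contradicting boundedness of $b$ near $a$. The family is Gaussian. ∎

## S5 Proof of Theorem 4

Sufficiency follows from Table 1, since the gamma shape becomes $nk$. For necessity, let $n$ run through the rank-preserving values.

The convolved family has cumulant function $nb$. Differentiating (6) shows that the density proportional to $(f_\tau^{*n})^p$ has mean $nb'(h_n(\tau))$, for an affine map $h_n:\Theta\to\Theta$.

Fix $\tau$. Let $q_n$ be the standardized version of $f_\tau^{*n}$, let $\gamma$ be the standard normal density, and put $\kappa=b'''(\tau)/b''(\tau)^{3/2}$. For a bounded density with a finite third moment, the local Edgeworth theorem (Bhattacharya and Ranga Rao, 1976, Theorem 19.2) states that

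$$
\sup_x(1+|x|^3)\Big|q_n(x)-\gamma(x)\Big\{1+\frac{\kappa(x^3-3x)}{6\sqrt n}\Big\}\Big|=o(n^{-1/2}).
$$

On bounded sets of nonnegative numbers, $|u^p-v^p-pv^{p-1}(u-v)|\le K|u-v|^{\min(p,2)}$. Since $p>1$ and $\gamma^p$ is proportional to the $N(0,1/p)$ density, we obtain

$$
\frac{\int xq_n^p}{\int q_n^p}
=\frac{p\kappa}{6\sqrt n}\Big(\frac3{p^2}-\frac3p\Big)+o(n^{-1/2})
=-\frac{\alpha\kappa}{2p\sqrt n}+o(n^{-1/2}).
$$

Undoing the standardization gives $nb'(h_n(\tau))=nb'(\tau)-\alpha b'''(\tau)/\{2pb''(\tau)\}+o(1)$. Hence

$$
n\{h_n(\tau)-\tau\}\longrightarrow\frac{\alpha}{2p}\Big(\frac1{b''}\Big)'(\tau).
$$

The limit is affine, so Lemma 2 applies. It remains to exclude its last alternative.

After reflecting and tilting, suppose that the endpoint in question is the upper endpoint $a=0$. Boundedness of $b$ makes $d$ integrable, and we normalize it to have mass one. Put $d_n=d^{*n}$. Matching endpoints in (6) gives $c=0$, so

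$$
\int d_n(y)^pe^{\lambda\theta y}\,\mathrm dy=\exp\{\lambda nb(\theta)+c_0\},
$$

where $\lambda$ and $c_0$ depend on $n$. In particular, $d_n\in L^p$. Near zero we have $b''\asymp1/|\theta|$ and $b'=O(\log(1/|\theta|))$. Differentiating the Laplace transforms of $d_n$ and $d_n^p$ twice therefore gives, for fixed $n$,

$$
\int y^2d_n(y)e^{-\varepsilon y}\,\mathrm dy\ \asymp\ \varepsilon^{-1}\ \asymp\ \int y^2d_n(y)^pe^{-\varepsilon y}\,\mathrm dy
\qquad(\varepsilon\downarrow0). \tag{11}
$$

Fix one rank-preserving value $n_0$. Since $d_{n_0}\in L^1\cap L^p$, the Hausdorff–Young inequality puts its Fourier transform in $L^r$ for some finite $r$. For $n\ge rn_0$, the transform of $d_n$ is then integrable, so $d_n$ is bounded and tends to zero at infinity.

For such an $n$ and any $\delta>0$, we have $d_n^p\le\delta d_n$ beyond some point $A$. The contributions to (11) from $y\le A$ remain bounded as $\varepsilon\downarrow0$. The last integral in (11) is thus $o(\varepsilon^{-1})$, a contradiction. ∎

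## S6 Proof of Theorem 5

Let $n=\lceil\alpha\rceil$, so that $n\ge2$ and $\alpha<n<p$. For bounded nonnegative $v$ supported on $(0,1)$, define

$$
(Av)(y)=n\int v(y_1)\cdots v(y_{n-1})\,v\Big(ny-\sum_{i<n}y_i\Big)\,\mathrm dy_1\cdots\mathrm dy_{n-1}.
$$

The operator $A$ is order-preserving and homogeneous of degree $n$. We solve $d^p=Ad$ by monotone iteration between a supersolution and a subsolution.

If $v$ equals a constant $K$ on $(0,1)$, then $Av\le nK^n\le K^p$ for large $K$. This gives the supersolution.

For the subsolution, put $u(y)=\min(y,1-y)$ and $\beta=(n-1)/(p-n)$. When $y\le1/2$, restrict the integral to $|y_i-y|\le y/(2n)$. All $n$ arguments then lie in $[y/2,3y/2]$, where $u\ge y/2$, and the region has volume $(y/n)^{n-1}$. By symmetry about $1/2$, there is $K_0>0$ such that

$$
A(u^\beta)\ge K_0u^{n\beta+n-1}=K_0u^{p\beta}\qquad\text{on }(0,1).
$$

Since $n<p$, it follows that $A(\varepsilon u^\beta)\ge(\varepsilon u^\beta)^p$ for small $\varepsilon>0$.

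Starting from $K$, the iterates of $v\mapsto(Av)^{1/p}$ decrease and remain above $\varepsilon u^\beta$. By dominated convergence, their limit $d$ satisfies $d^p=Ad$. Taking Laplace transforms gives $b_p(n\theta)=nb(\theta)$, which is (6) with $\lambda=n$.

Finally, $d(y)^p=O(y^{n-1})$ as $y\downarrow0$, so $d$ is not flat. Theorem 1 gives the stated target. ∎

## S7 Proofs of Theorem 6 and the Propositions

**Proof of Theorem 6.** Let $Q_N$ be the sample version of $Q$. The function $f_\theta(y)^\alpha$ is continuous in $\theta$ and uniformly bounded when $\theta$ lies in a compact subset of $\Theta$. Hence $Q_N\to Q$ uniformly on compact sets of admissible pairs, almost surely (van der Vaart, 1998, Example 19.8). Since $Q_N(\hat\mu,\hat{\mathcal B})\ge Q_N(\mu^*,\mathcal B^*)$, every limit point maximizes $Q$ and is therefore the target.

For count families, $0\le f_\theta\le1$, and the empirical law of $(y,\mathcal X)$ converges in total variation almost surely. Thus $Q_N\to Q$ uniformly over all admissible pairs, and $Q(\hat\mu,\hat{\mathcal B})\to\max Q$. On the design of Theorem 1(ii), each of the $P+1$ contributions must then tend to its own maximum. These maxima are well separated by Section S2, so the fitted natural parameters converge. They determine $(\hat\mu,\hat{\mathcal B})$ through an invertible linear map. ∎

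**Proof of Proposition 1.** Theorem 1 gives (6) with $\lambda=p$ and $c=0$. Hence $e^{c_0}=\int f_\theta^p\le\|f_\theta\|_\infty^\alpha$ for every $\theta$. A log-concave density on $\mathbb R$ with variance $\sigma^2$ is at most $1/\sigma$ (Lovász and Vempala, 2007, Lemma 5.5). Therefore $b''$ is bounded.

If $\Theta$ had a finite endpoint $a$, then $b$ would be bounded near $a$, and $d(y)e^{ay}$ would be integrable. Integrable log-concave functions decay exponentially, so this would put $a$ in $\Theta$. Thus $\Theta=\mathbb R$, and $G$ is entire with $|G(z)|\le\exp\{K(1+|z|^2)\}$.

If $\alpha$ is irrational, Lemma 1(c) shows that $G$ has no zeros. The same holds under infinite divisibility, since infinitely divisible characteristic functions do not vanish. By Hadamard's theorem, $b$ is quadratic. ∎

**Proof of Proposition 2.** Let $(\mu,\mathcal B)$ maximize $Q$. Gaussian projection gives $\langle\mathcal X,\mathcal B\rangle=a\langle\mathcal X,\mathcal B_0\rangle+W$, where $W$ is Gaussian and independent of $(\langle\mathcal X,\mathcal B_0\rangle,y)$. Consequently,

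$$
Q(\mu,\mathcal B)=E_W\,Q(\mu+W,a\mathcal B_0).
$$

If $\mathcal B$ is not a multiple of $\mathcal B_0$, then $W$ has positive variance. Maximality forces $Q(t,a\mathcal B_0)=\max Q>0$ for almost every real $t$. However, $Q(t,a\mathcal B_0)\to0$ as $t\to\infty$ by dominated convergence. This is a contradiction. ∎
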